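# Faster Rates for Sparse Pseudo-Likelihood Graphical Model Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

CONCORD estimates a sparse partial correlation graph by minimizing a convex $\ell_1$-penalized pseudo-likelihood. Oh, Dalal, Khare and Rajaratnam gave proximal gradient methods for it with rates $O(1/k)$ and $O(1/k^2)$. The constants in these rates depend on the data and grow with the dimension. We propose a randomized method, CONCORD-ALC, with a rate that is uniform over all data sets. For $p$ standardized variables, $n$ observations and penalty $\lambda$, its error after the arithmetic work of $k$ gradient evaluations is, with high probability,
$$\tilde O\left(\frac{p}{\min(n,p)\,\lambda^2k^3}+\frac1{\lambda^2k^2}\right).$$
No assumption is made on conditioning, sparsity or uniqueness of the solution, and the $1/k^2$ term depends on the dimension only through logarithms. We also prove that the corresponding constant for constant-step CONCORD-FISTA is at least of order $p^3$ in the worst case, even with six observations.

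## 1 Introduction

### 1.1 Background

A sparse inverse covariance matrix describes a graph of partial correlations. Penalized Gaussian likelihood is the usual way to estimate it, but its gradient requires a matrix inverse. Pseudo-likelihood methods use coupled regressions instead. They are applied when the number of variables $p$ is very large, often far larger than the sample size $n$. In that setting the dependence of a convergence rate on $p$ matters as much as its exponent.

### 1.2 The CONCORD method

Let $Y\in\mathbb R^{n\times p}$ with $p\ge2$, and let $S=Y^TY/n$ have positive diagonal. The CONCORD estimator [2] minimizes
$$Q(\Omega)=-\sum_i\log\omega_{ii}+\tfrac12\operatorname{tr}(\Omega S\Omega)+\lambda\sum_{i\ne j}|\omega_{ij}|$$
over symmetric matrices with positive diagonal. Write $Q^*$ for the minimum and $m=\min(n,p)$. A dense gradient evaluation takes $O(mp^2)$ operations, and we call this amount of work a *pass*.

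Oh et al. [1, Theorems 3.1–3.3] bound the diagonal entries below on a level set by a constant $a$, which can be exponentially small in $p$. Using [3], they then bound the errors of CONCORD-ISTA and CONCORD-FISTA by multiples of
$$(a^{-2}+\|S\|_2)\,\|\Omega^{(0)}-\Omega^*\|_F^2/k^j,\qquad j=1,2.$$
Later work obtained linear convergence for related estimators. PseudoNet [4] adds a ridge penalty. ACCORD [5] drops the symmetry constraint, and its contraction factor depends on $S$.

We show that, for standardized data, error $\varepsilon$ is reached in
$$\tilde O\left(1+\kappa^{1/3}+\sqrt{m/p}\;\kappa^{1/2}\right)\text{ passes},\qquad \kappa=\frac{p}{m\lambda^2\varepsilon},\tag{1}$$
with all arithmetic counted.

The strongest comparable guarantees come from general methods for $\ell_1$-bounded quadratic problems and matrix games. They are not stated for objectives with logarithmic terms. The table below ignores that obstacle and substitutes the parameters of CONCORD: an $mp\times p^2$ design, $O(p)$ nonzeros in each row and column, and $\ell_1$ radius of order $p/\lambda$. Its first row also ignores $\|S\|_2$ and all work other than matrix–vector products.

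| Method | Passes, up to logarithms |
|---|---|
| Cubic-rate matrix–vector methods ([6]; see [7] for games) | $(mp\kappa)^{1/3}$ |
| Sparse variance reduction [8] | $1+\kappa^{1/2}$ |
| Ball acceleration with maintained products [9] | $p+p\kappa^{1/3}+m\kappa$ |
| CONCORD-ALC (Theorem 3.4) | $1+\kappa^{1/3}+\sqrt{m/p}\,\kappa^{1/2}$ |

The bound (1) improves on the first row until both reach $p^2$ passes, and it improves on the third row throughout. It matches the second row when $m\asymp p$, and is polynomially smaller when $n\ll p$ and $\kappa\gg1$. For fixed data and extremely small $\varepsilon$, linearly convergent methods and interior point methods remain preferable.

Several ingredients are known. Our outer loop is an accelerated proximal point method [10] in the Bregman form used in [9], with a shifted entropy similar to that of [11]. The multiscale tables follow [9], and their sampling estimator comes from [12]. Nonuniform coordinate sampling appears in [13], and coordinate selection from approximate gradients in [14]. As in [5], the logarithmic term is handled inside the proximal step.

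Two further arguments give (1). We add the reference points of the tables to the objective, so that decrease of the objective pays for their upkeep (Lemma 3.2). We then show that the initial gaps of all subproblems in a stage sum to a constant multiple of the error bound at the start of that stage (Lemma 3.3).

## 2 CONCORD using accelerated coordinate methods

Let $\bar s=\max_is_{ii}$. Replacing $(S,\lambda,\Omega)$ by $(S/\bar s,\lambda/\sqrt{\bar s},\sqrt{\bar s}\,\Omega)$ changes $Q$ by a constant, so we assume $\bar s=1$. Write $S=U^TU$ with $U\in\mathbb R^{m\times p}$. If $n>p$, this takes one QR factorization, at the same $O(np^2)$ cost as forming $S$. Let $u_i$ be the columns of $U$, and let $\hat U$ have columns $\hat u_i=u_i/\|u_i\|$. Unlabelled norms are Euclidean or Frobenius.

We use $p^2$ nonnegative coordinates $x_\alpha$: one coordinate $x_i$ for each variable, and two coordinates $x_{ij\pm}$ for each pair $i<j$. They represent the symmetric matrix $\Omega(x)$ with
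$$\omega_{ii}=x_i/\|u_i\|,\qquad \omega_{ij}=(x_{ij+}-x_{ij-})/2.$$
Then $U\Omega(x)=Ax:=\sum_\alpha x_\alpha A_\alpha$, where
$$A_i=\hat u_ie_i^T,\qquad A_{ij\pm}=\pm\tfrac12(u_je_i^T+u_ie_j^T).$$
Each $A_\alpha$ has norm at most one and at most two nonzero columns. Define
$$F(x)=\tfrac12\|Ax\|^2+\sum_\alpha f_\alpha(x_\alpha),\qquad f_i(t)=-\log t,\quad f_{ij\pm}(t)=\lambda t,$$
and $g=F-\inf_{x\ge0}F$. We have $Q(\Omega(x))\le F(x)+\sum_i\log\|u_i\|$, with equality when every product $x_{ij+}x_{ij-}$ vanishes. Every $\Omega$ has such a representation, so
$$Q(\Omega(x))-Q^*\le g(x).\tag{2}$$

Let $x^{\rm init}$ have $x_i=1$ and all other coordinates zero. It satisfies the optimality conditions if $\lambda\ge1$, so we assume $0<\lambda<1$. Given an accuracy $\varepsilon>0$ and a failure probability $\delta\in(0,1)$, put
$$X=\frac{p}{\lambda\min(1,\varepsilon)},\qquad L=\lceil C\log(X/\delta)\rceil,$$
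where $C$ is a large absolute constant. The notation $\tilde O$ hides a fixed power of $L$.

### 2.1 Accelerated lazy coordinate algorithm: CONCORD-ALC

The method runs in stages, each of which halves an error bound $\Delta$. The parameters of a stage are
$$R=\frac{4(p+\Delta)}\lambda,\qquad K=\frac{R^2}\Delta,\qquad \theta=\min\left\{\frac12,\Big(\frac{mp}K\Big)^{1/3},\frac p{\sqrt K}\right\},\qquad \beta=1-\theta,$$
$$\sigma=2+2\log(1+K),\qquad \eta=\frac\Delta{\theta R\sigma},\qquad G=\frac\Delta{\eta^2}=\theta^2\sigma^2K\ge1,$$
$$N=\lceil76(G+p^2)\rceil,\qquad T=\lceil6/\theta\rceil.$$
For $v,v'\ge0$, define the mass and the shifted relative entropy
$$M(v)=\sum_\alpha(v_\alpha+\eta),\qquad B(v,v')=\sum_\alpha\left[(v_\alpha+\eta)\log\frac{v_\alpha+\eta}{v'_\alpha+\eta}-v_\alpha+v'_\alpha\right].$$

**Algorithm 1 (CONCORD-ALC).** Set $x^0=x^{\rm init}$ and $\Delta=p\log(1/\lambda)$. While $\Delta>\varepsilon$, do the following.

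1. Compute the stage parameters and set $v^0=\theta x^0$.
2. For $k=0,\dots,T-1$, start at $v^k$ and run $L$ successive epochs of Algorithm 2 on
$$P_k(v)=F(\beta x^k+v)+\eta B(v,v^k),\qquad v\ge0.$$
Call the result $v^{k+1}$, and set $x^{k+1}=\beta x^k+v^{k+1}$.
3. Replace $x^0$ by the iterate with the smallest value of $F$, and halve $\Delta$.

Return $\Omega(x^0)$.

### 2.2 Choice of step and coordinate

Fix $k$. For the current $v$, write $x=\beta x^k+v$, and let $r=Ax$ have columns $r_i$. Put
$$J=1+\lceil\log_4m\rceil,\qquad \gamma=\frac1{4J},\qquad \rho=\frac\eta{24}.$$
For each variable $i$ and level $l=1,\dots,J$, we keep an *anchor* $c_i^l\in\mathbb R^m$ and a *table* $z_i^l\in\mathbb R^p$ that approximates $\hat U^Tc_i^l$. Between steps the anchors satisfy
$$\|r_i-c_i^l\|\le2^l\rho.\tag{3}$$
Let $c^l$ be the matrix with columns $c_i^l$. The method descends on
$$\Phi=P_k(v)+E,\qquad E=\frac\gamma2\sum_l\|r-c^l\|^2.$$
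The quadratic part of $\Phi$ has gradient $\tilde r=\frac54r-\gamma\sum_lc^l$ with respect to $r$.

**Steps.** A step on coordinate $\alpha$ adds to $v_\alpha$ the number
$$t_\alpha=\arg\min_{t\ge-v_\alpha}\{q_\alpha(t)+2t^2\},\tag{4}$$
where
$$q_\alpha(t)=\left[\langle A_\alpha,\tilde r\rangle+\eta\log\frac{v_\alpha+\eta}{v^k_\alpha+\eta}\right]t+f_\alpha(x_\alpha+t)-f_\alpha(x_\alpha).$$
Finding $t_\alpha$ requires solving a linear or quadratic equation.

**Resets.** After each step we check (3) in the columns that changed. If it fails in column $i$, take the largest failing level $l$.

- If $l=J$, compute $z=\hat U^Tr_i$ exactly.
- If $l<J$, let $z$ be $z_i^{l+1}$ plus the estimate of $\hat U^T(r_i-c_i^{l+1})$ described in Section 2.3.

Then set $c_i^{l'}=r_i$ and $z_i^{l'}=z$ for all $l'\le l$. This restores (3).

**Flags.** The number $\langle A_\alpha,\tilde r\rangle$ is a linear combination of at most two entries of $\hat U^T\tilde r$, and the absolute values of the coefficients sum to at most one. Let $\hat t_\alpha$ be the result of (4) when each $\hat U^T\tilde r_i$ is replaced by $\frac54z_i^1-\gamma\sum_lz_i^l$. Coordinate $\alpha$ is *flagged* if $\hat t_\alpha>\eta/12$. Flags only select coordinates. Every step uses the exact value $t_\alpha$.

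**Algorithm 2 (one epoch).**

1. Compute $r$. Set $c_i^l=r_i$ and $z_i^l=\hat U^Tr_i$ for all $i,l$.
2. While some coordinate is flagged, take a step on it.
3. Draw $\nu$ uniformly from $\{0,\dots,32N-1\}$. Repeat $\nu$ times: draw $\alpha$ with probability $(v_\alpha+\eta)/M(v)$, take a step on it, and execute line 2 again.

### 2.3 Computational complexity

We count real arithmetic operations, with unit cost for roots, logarithms and uniform random numbers. Line 1 of an epoch costs $\tilde O(mp^2)$. We store the sampling weights in a binary tree and the flagged coordinates in a linked list. A step then costs $\tilde O(m)$ apart from resets, since without a reset it changes only its own flag.

At a reset of level $l<J$, the vector $h=r_i-c_i^{l+1}$ has norm at most $2^{l+1}\rho$, by maximality of $l$. If $h=0$, the estimate is zero. Otherwise draw a row index $a$ with probability $h_a^2/\|h\|^2$, and multiply row $a$ of $\hat U$ by $\|h\|^2/h_a$. This vector is unbiased for $\hat U^Th$, and each entry has second moment at most $\|h\|^2$.

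By Chebyshev's inequality, the mean of $4^{l+2}J^2$ such samples has error above $\rho/J$ in a given entry with probability at most $1/4$. Our estimate is the entrywise median of $L$ such means, drawn afresh at each reset. Call it *accurate* if every entry has error at most $\rho/J$. By Hoeffding's inequality, conditionally on the past, it is accurate with probability at least $1-pe^{-L/8}$.

A reset changes $O(p)$ flags. A reset of level $l$ therefore costs $\tilde O(4^lp)$ in total. This also holds for $l=J$, because $m\le4^J$.

## 3 Convergence Analysis

We first bound the level sets, and then analyze an epoch, a stage and the whole method. Put $d(t)=t-1-\log t$. The Bregman divergence of $F$ is
$$D(x,y)=F(x)-F(y)-\langle\nabla F(y),x-y\rangle=\tfrac12\|A(x-y)\|^2+\sum_id(x_i/y_i).$$
Differentiation shows that
$$d(t)\ge\tfrac14(t-1)^2\quad(0<t\le2),\qquad d(t)\le(t-1)^2\quad(t\ge\tfrac12).\tag{5}$$

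The first theorem is an explicit form of [1, Theorem 3.1] that also controls the off-diagonal entries.

**Theorem 3.1.** *The function $F$ has a minimizer $x^*$, and $g(x^{\rm init})\le p\log(1/\lambda)$. If $g(x)\le\Delta$, then*
$$\|x\|_1\le\frac{4(p+\Delta)}\lambda,\qquad x_i=\sqrt{s_{ii}}\,\omega_{ii}\ge\frac{e^{-1-\Delta}}{\sqrt p}\quad(1\le i\le p).$$

*Proof.* (a) Upper bound. Let $r=Ax$, let $\xi$ be the sum of the off-diagonal coordinates of $x$, and put $H=\frac12\|r\|^2+\lambda\xi$. Since $x_i=\langle\hat u_i,r_i\rangle-\sum_{j\ne i}\omega_{ij}\langle\hat u_i,u_j\rangle$,
$$\sum_ix_i\le\sum_i\|r_i\|+\xi\le(p/2+H)/\lambda.$$
The arithmetic–geometric mean inequality gives
$$F(x)\ge H-p\log(1/2+H/p)-p\log(1/\lambda)\ge p/2-p\log(1/\lambda).$$
By the first inequality the level sets are compact, so $x^*$ exists. The second bounds the initial gap, because $F(x^{\rm init})=p/2$. If $g(x)\le\Delta$, then
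$$\Delta\ge F(x)-F(x/2)=\tfrac38\|r\|^2+\tfrac12\lambda\xi-p\log2\ge H/2-p\log2.$$
Hence $\|x\|_1\le(p/2+2H)/\lambda\le4(p+\Delta)/\lambda$.

(b) Lower bound. Stationarity along the ray through $x^*$ gives $\|r^*\|^2+\lambda\xi^*=p$. Stationarity in $x_i$ then gives $1/x_i^*=\langle\hat u_i,r_i^*\rangle\le\sqrt p$. Finally,
$$\Delta\ge D(x,x^*)\ge-1-\log(x_i/x_i^*).\qquad\square$$

The next two lemmas concern the *corrected run*, in which every inaccurate estimate is replaced by the exact product at no cost. The proof of Theorem 3.4 shows that the actual run agrees with it with high probability.

**Lemma 3.2.** *Suppose $M(v)\le\eta N$ on the set $\{v\ge0:P_k(v)\le P_k(v^k)\}$. Start an epoch in this set, with gap $\Gamma=P_k(v)-\min P_k$. The final gap is at most $\Gamma$, and its expectation is at most $\Gamma/2$. The epoch makes $O(J\Gamma/\eta^2)$ resets and costs $\tilde O(mN+p\Gamma/\eta^2)$.*

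*Proof.* Write $P=P_k$. Let $\bar v$ be its minimizer and $P^*=P(\bar v)$.

(a) Flags. Induction over resets gives $\|z_i^l-\hat U^Tc_i^l\|_\infty\le(J-l)\rho/J$. With (3), this gives $\|z_i^1-\hat U^Tr_i\|_\infty\le3\rho$. The table estimate of $\langle A_\alpha,\tilde r\rangle$ thus has error at most $\frac54\cdot3\rho+\frac14\rho=4\rho$. The objective in (4) is $4$-strongly convex, so $|\hat t_\alpha-t_\alpha|\le\rho$. Therefore flagged coordinates have $t_\alpha>\eta/24$, and unflagged coordinates have $t_\alpha\le\eta/8$.

(b) Descent and cost. Put $w_\alpha=v_\alpha+\eta$ and
$$b_\alpha(t)=(w_\alpha+t)\log(1+t/w_\alpha)-t\le t^2/w_\alpha.$$
With the anchors fixed, adding $t$ to $v_\alpha$ changes $\Phi$ by
$$q_\alpha(t)+\tfrac58\|A_\alpha\|^2t^2+\eta b_\alpha(t)\le q_\alpha(t)+2t^2.$$
So a step lowers $\Phi$ by at least $\pi_\alpha:=-q_\alpha(t_\alpha)-2t_\alpha^2$, and strong convexity gives $\pi_\alpha\ge2t_\alpha^2$. A reset of level $l$ lowers $\Phi$ by at least $\gamma4^l\rho^2/2$.

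Initially $\Phi=P^*+\Gamma$. Hence $P(v)-P^*+E\le\Gamma$ throughout, and the total decrease of $\Phi$ is at most $\Gamma$. It follows that there are $O(\Gamma/\eta^2)$ flagged steps, and that the sum of $4^l$ over all resets is $O(J\Gamma/\eta^2)$. Section 2.3 and $N\ge p^2$ now give the cost.

(c) Progress of a random step. Consider a state with no flags, and put
$$\chi_\alpha=-\min_{t\ge-v_\alpha}\{q_\alpha(t)+\eta b_\alpha(t)\}\ge0.$$
Optimality in (4) gives $q_\alpha'(t_\alpha)\ge-4t_\alpha\ge-\eta/2$. Since $t_\alpha<w_\alpha$ and $q_\alpha$ is convex,
$$q_\alpha'(w_\alpha)+\eta b_\alpha'(w_\alpha)\ge-\eta/2+\eta\log2>0.$$
The minimum defining $\chi_\alpha$ is therefore attained at some $t\le w_\alpha$. On this range $b_\alpha''\ge1/(2w_\alpha)$, so $b_\alpha(t)\ge t^2/(4w_\alpha)$. With $s=\eta/(8w_\alpha)\le1$, convexity and $q_\alpha(0)=0$ give
$$-\pi_\alpha\le q_\alpha(st)+2s^2t^2\le s\left[q_\alpha(t)+\frac{\eta t^2}{4w_\alpha}\right]\le-s\chi_\alpha.$$
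The expected decrease of $\Phi$ in a random step is thus at least
$$\sum_\alpha\frac{w_\alpha}{M(v)}\pi_\alpha\ge\frac1{8N}\sum_\alpha\chi_\alpha.\tag{6}$$

(d) Contraction. Put $h=\bar v-v$. Expanding $P$ exactly,
$$\begin{aligned}
P^*-P(v)&=\sum_\alpha[q_\alpha(h_\alpha)+\eta b_\alpha(h_\alpha)]-\langle\tilde r-r,Ah\rangle+\tfrac12\|Ah\|^2\\
&\ge-\sum_\alpha\chi_\alpha-\tfrac12\|\tilde r-r\|^2.
\end{aligned}$$
Since $\tilde r-r=\gamma\sum_l(r-c^l)$, Cauchy–Schwarz gives $\frac12\|\tilde r-r\|^2\le\gamma JE\le\Gamma/4$. Hence
$$\sum_\alpha\chi_\alpha\ge P(v)-P^*-\Gamma/4.$$

Imagine continuing the epoch for $32N$ random steps. Let $V_j$ be the point reached after $j$ of them, once all flags are cleared. Summing (6) gives
$$\frac1{8N}\sum_{j<32N}\mathbb E[P(V_j)-P^*-\Gamma/4]\le\Gamma.$$
The output is $V_\nu$, with $\nu$ uniform and independent of this sequence. Its expected gap is at most $\Gamma/4+\Gamma/4$. $\square$

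We now consider a stage. Put $v^*=\theta x^*$ and
$$\Gamma_k=P_k(v^k)-\min P_k,\qquad \zeta=\min\left\{\frac14,\frac\Delta{9T},\frac{\Delta G}{16T^2N^3}\right\},$$
$$\Psi_k=g(x^k)+\eta B(v^*,v^k)+\sum_{j<k}\left[\theta g(x^j)+\tfrac14D(x^j,x^{j+1})\right].$$

**Lemma 3.3.** *Let $g(x^0)\le\Delta$ and $0\le k\le T$. Suppose $P_j(v^{j+1})-\min P_j\le\min(\zeta,\Gamma_j)$ for all $j<k$. Then:*

1. *$\Psi_k\le(2+k/T)\Delta$.*
2. *$\Gamma_k\le60\Delta$, and $M(v)\le\eta N$ whenever $P_k(v)\le P_k(v^k)$.*
3. *$\sum_{j<k}\Gamma_j\le62\Delta$.*

*Proof.* We prove the first two claims by induction, and then deduce the third.

(a) Claim 1 for $k=0$. Each summand of $B(v^*,v^0)$ is at most $v_\alpha^*\log(1+v_\alpha^*/\eta)+v_\alpha^0$. Both vectors have $\ell_1$ norm at most $\theta R$, by Theorem 3.1. Also $\theta R/\eta\le K\sigma$, and
$$1+\log(1+K\sigma)\le1+\log(1+K)+\sigma/2=\sigma.$$
So $\eta B(v^*,v^0)\le\eta\theta R\sigma=\Delta$, and $\Psi_0\le2\Delta$.

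(b) Claim 1 implies claim 2. Set $x^{-1}=x^0$ and
$$y^k=\beta x^k+v^k=x^k+\beta(x^k-x^{k-1}).$$
As $v^k\ge0$, we have $y_i^k/x_i^k\ge1/2$ and $x_i^{k-1}/x_i^k\le2$. By (5), $D(y^k,x^k)\le4D(x^{k-1},x^k)$. The definition of $D$ gives the identity
$$F(y^k)+\beta F(x^{k-1})=(1+\beta)F(x^k)+D(y^k,x^k)+\beta D(x^{k-1},x^k).$$
Consequently,
$$g(y^k)\le g(x^k)+\beta[g(x^k)-g(x^{k-1})]+5D(x^{k-1},x^k).\tag{7}$$
Since $P_k(v^k)=F(y^k)$ and $P_k\ge F(x^*)$, we obtain $\Gamma_k\le g(y^k)\le20\Psi_k\le60\Delta$. For the same reasons, $P_k(v)\le P_k(v^k)$ implies $B(v,v^k)\le60\Delta/\eta=60\eta G$.

For $a,c>0$ and real $t$, we have $a\log(a/c)-a+c\ge ta-(e^t-1)c$. Taking $t=-1$ and $t=1$, and summing over coordinates, gives
$$M(v^k)\le2B(v^*,v^k)+2M(v^*),\qquad M(v)\le B(v,v^k)+2M(v^k).$$
Here $B(v^*,v^k)\le3\eta G$ and $M(v^*)\le\theta R+\eta p^2\le\eta(G+p^2)$. Hence $M(v)\le\eta(76G+4p^2)\le\eta N$.

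(c) Claims 1 and 2 at $k$ imply claim 1 at $k+1$. Let $\bar v$ minimize $P_k$, and put $\bar x=\beta x^k+\bar v$. Optimality and the three-point identity for $B$ give
$$\langle\nabla F(\bar x),v^*-\bar v\rangle\ge\eta[B(v^*,\bar v)+B(\bar v,v^k)-B(v^*,v^k)].$$
Expand $\beta F(x^k)+\theta F(x^*)$ about $\bar x$, using $\beta x^k+\theta x^*-\bar x=v^*-\bar v$. This yields
$$g(\bar x)+\eta B(\bar v,v^k)+\beta D(x^k,\bar x)+\eta B(v^*,\bar v)\le\beta g(x^k)+\eta B(v^*,v^k).\tag{8}$$

We transfer (8) to the computed point. The accuracy assumption and the optimality of $\bar v$ give
$$g(x^{k+1})\le g(\bar x)+\eta B(\bar v,v^k)+\zeta,\qquad D(x^{k+1},\bar x)+\eta B(v^{k+1},\bar v)\le\zeta.\tag{9}$$

Fix $i$, and put $a=x_i^k/\bar x_i$ and $c=x_i^{k+1}/\bar x_i$. Then $a/c\le2$. Also $c\le2$, because $d(c)\le1/4<d(2)$. By (5),
$$(c-1)(1-a/c)\le2(c-1)^2+\tfrac18(1-a/c)^2\le8d(c)+\tfrac12d(a/c).$$
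The identity $d(a/c)=d(a)-d(c)+(c-1)(1-a/c)$ now gives $d(a/c)\le2d(a)+14d(c)$. Adding the quadratic part of $D$,
$$D(x^k,x^{k+1})\le2D(x^k,\bar x)+14\zeta.\tag{10}$$

Each summand of $B(v,v')$ is at least $(v_\alpha-v_\alpha')^2/[2(v_\alpha+v'_\alpha+2\eta)]$. Cauchy–Schwarz, claim 2 and (9) therefore give
$$\|v^{k+1}-\bar v\|_1^2\le2[M(v^{k+1})+M(\bar v)]\,B(v^{k+1},\bar v)\le4N\zeta.$$
On $v\ge0$, the partial derivatives of $v\mapsto B(v^*,v)$ have absolute value at most $1+\theta R/\eta\le N$. Thus
$$\eta B(v^*,v^{k+1})-\eta B(v^*,\bar v)\le2\eta N^{3/2}\sqrt\zeta\le\frac\Delta{2T}.\tag{11}$$
Combining (8)–(11) and using $\beta\ge1/2$,
$$\Psi_{k+1}\le\Psi_k+\tfrac92\zeta+\frac\Delta{2T}\le\Psi_k+\frac\Delta T.$$

(d) Claim 3. We have $\Gamma_j\le g(y^j)-g(x^{j+1})+\zeta$. Insert (7) and sum over $j<k$. Both differences of function values telescope, so for $k\ge1$,
$$\sum_{j<k}\Gamma_j\le g(x^0)+g(x^{k-1})+5\sum_{j<k}D(x^{j-1},x^j)+T\zeta\le2\Delta+20\Psi_{k-1}\le62\Delta.\qquad\square$$

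**Theorem 3.4.** *Let $S$ be any sample covariance matrix with $0<s_{ii}\le\bar s=1$, and let $0<\lambda<1$. With probability at least $1-\delta$, CONCORD-ALC returns $\Omega$ with $Q(\Omega)-Q^*\le\varepsilon$ after*
$$\tilde O\left(mp^2\left[1+\Big(\frac p{m\lambda^2\varepsilon}\Big)^{1/3}+\frac1{\lambda\sqrt\varepsilon}\right]\right)$$
*operations, in addition to the initial factorization when $n>p$. For general $\bar s$, replace $\lambda$ by $\lambda/\sqrt{\bar s}$.*

*Proof.* Every stage has $\varepsilon<\Delta\le p\log(1/\lambda)$. So there are $O(\log X)$ stages, and in each of them $K=\tilde O(p^2/(\lambda^2\varepsilon))$. The numbers $T$, $N$ and $\Delta/\zeta$ are at most a fixed power of $X$.

(a) Accuracy. Consider the corrected run, and call a subproblem successful if its final gap is at most $\zeta$. Suppose a stage starts with $g(x^0)\le\Delta$ and all its subproblems succeed. Lemmas 3.2 and 3.3 then apply to each subproblem in turn, and
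$$\min_{j<T}g(x^j)\le\frac{\Psi_T}{\theta T}\le\frac\Delta2.$$
This is the hypothesis needed for the next stage.

Given success of all earlier subproblems, the next one has initial gap at most $60\Delta$. By Lemma 3.2 and Markov's inequality, it fails with probability at most $60\cdot2^{-L}\Delta/\zeta$. For large $C$, a union bound shows that all subproblems succeed with probability at least $1-\delta/2$. On this event, (2) gives the stated accuracy.

(b) Cost. On the same event, every epoch for $P_k$ starts with gap at most $\Gamma_k$. By Lemma 3.2 and claim 3 of Lemma 3.3, a stage costs
$$\tilde O\Big(TmN+\frac p{\eta^2}\sum_{k<T}\Gamma_k\Big)=\tilde O\Big(\frac{mp^2}\theta+m\theta K+p\theta^2K\Big).$$
This includes the evaluations of $F$. Since $\theta^2K\le p^2$ and $\theta^3K\le mp$, the last two terms are each at most the first. Finally,
$$\frac1\theta\le2+\Big(\frac K{mp}\Big)^{1/3}+\frac{\sqrt K}p.$$
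Summing over the stages gives the stated cost.

(c) The actual run. On the event in (a), the corrected run makes at most $LX^{O(1)}$ resets. By Section 2.3, the probability of an inaccurate estimate among its first that many resets is at most $LX^{O(1)}pe^{-L/8}$. For large $C$ this is at most $\delta/2$. Outside these two failure events, the actual and corrected runs coincide. $\square$

Solving for $\varepsilon$ gives the rate in the abstract, once the number of passes $k$ exceeds a polylogarithmic threshold. Suppose in particular that $n\le p$ and $\lambda\gtrsim n^{-1/2}$, which includes the usual choice $\lambda\asymp\sqrt{(\log p)/n}$. The error per variable is then
$$\frac{Q(\Omega)-Q^*}p=\tilde O\left(\frac1{k^3}+\frac n{p\,k^2}\right).$$
For $k\le p/n$, this is $\tilde O(1/k^3)$ on every standardized data set.

## 4 Comparison with CONCORD-ISTA & CONCORD-FISTA

We now show that a sharper analysis of the constant-step methods of [1] cannot match Theorem 3.4. We use [3, Lemma 2.3] in the following form. If a proximal gradient step of size $\tau$ from $\Theta$ to $\Omega^+$ passes the sufficient descent test, then for every $\Omega$,
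$$Q(\Omega^+)\le Q(\Omega)+\frac{\|\Omega-\Theta\|^2-\|\Omega-\Omega^+\|^2}{2\tau}.\tag{12}$$
The test requires the smooth part at $\Omega^+$ to be at most its linearization at $\Theta$ plus $\|\Omega^+-\Theta\|^2/(2\tau)$.

**Theorem 4.1.** *There is an absolute constant $c>0$ with the following property. Let $p\ge64$, $0<\varepsilon\le1$ and $\lambda=1/5$. There exist a starting point $\Omega^{(0)}$ and a covariance matrix $S$, of rank at most six and with diagonal entries in $[2/25,2]$, such that $Q(\Omega^{(k)})-Q^*\le\varepsilon$ requires*
$$k\ge cp^3/\varepsilon\ \text{ for CONCORD-ISTA},\qquad k\ge cp^{3/2}/\sqrt\varepsilon\ \text{ for CONCORD-FISTA}.$$
*This holds for every constant step size $\tau\le1/\|S\|_2$ whose steps pass the descent test.*

*Proof.* (a) A problem with distant minimizers. Let $U$ have columns
$$u_1=u_2=(1,0)^T,\qquad u_3=u_4=(0,1)^T,\qquad u_j=\tfrac15(1,1)^T\quad(j>4).$$
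Let $Q_0$ be the objective for $U^TU$, and put $q=p-4$. For $0\le h\le1/5$, define
$$a=\frac{11}{25}-\frac h5,\qquad t=\frac1{4a}-\frac a2\in\left[\frac13,\frac12\right].$$
Choose $h\in(0,1/5)$ with $1/h-h=qt/5$. Such an $h$ exists: the left side diverges at zero, and at $h=1/5$ the two sides are $4.8$ and $0.085q\ge5.1$. Put $b=(qt-1)/10\ge p/40$.

Define a symmetric matrix $\bar\Omega$ by
$$\begin{aligned}
\bar\omega_{ii}&=1/h&&(i\le4),&\bar\omega_{jj}&=5/(2a)&&(j>4),\\
\bar\omega_{ij}&=b&&(i\le2<j\le4),\quad&\bar\omega_{ij}&=-t&&(i\le4<j),
\end{aligned}$$
with all other entries zero. The columns of $U\bar\Omega$ are
$$r_1=r_2=(h,-\tfrac15)^T,\qquad r_3=r_4=(-\tfrac15,h)^T,\qquad r_j=a(1,1)^T.$$
Thus $\langle u_i,r_i\rangle=1/\bar\omega_{ii}$ for every $i$. The off-diagonal gradient $\frac12(\langle u_i,r_j\rangle+\langle u_j,r_i\rangle)$ equals $-\lambda$ where $\bar\omega_{ij}=b$, and equals $\lambda$ where $\bar\omega_{ij}=-t$. Elsewhere it equals $h$ or $2a/5$, and both lie in $[0,\lambda]$. Hence $\bar\Omega$ minimizes $Q_0$.

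Let
$$Z=(e_1-e_2)(e_3-e_4)^T+(e_3-e_4)(e_1-e_2)^T,\qquad \Omega^{(0)}=\bar\Omega+bZ.$$
We have $UZ=0$, and adding $bZ$ changes neither the diagonal nor the penalty. So $\Omega^{(0)}$ also minimizes $Q_0$. Moreover, $\|\Omega^{(0)}\|=O(p)$, $\|Z\|^2=8$ and $\langle\Omega^{(0)},Z\rangle=8b$.

(b) A perturbation. Let $\Pi$ be the projection onto the first four coordinates. Put $\mu=2\varepsilon/b^2<1$ and $S=U^TU+\mu\Pi$. This matrix has the stated rank and diagonal, and $\|S\|_2\ge2q/25$. Its objective is $Q=Q_0+\frac\mu2\|\Pi\Omega\|^2$, so
$$\Delta_0:=Q(\Omega^{(0)})-Q^*\le\tfrac\mu2\|\Omega^{(0)}\|^2=O(\varepsilon).$$

Exchanging variables 1 and 2 preserves $Q$ and changes the sign of $Z$. By convexity, some minimizer $\Omega^*$ is therefore orthogonal to $Z$. Since $\Pi Z=Z$,
$$Q(\Omega)-Q^*\ge\tfrac\mu2\|\Pi(\Omega-\Omega^*)\|^2\ge\tfrac\mu{16}\langle\Omega,Z\rangle^2.$$
Any $\Omega$ with error at most $\varepsilon$ has $|\langle\Omega,Z\rangle|\le\sqrt8\,b$. It follows that
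$$\|\Omega-\Omega^{(0)}\|\ge(\sqrt8-1)b\ge p/40.\tag{13}$$

(c) Speed of the iterates. Put $s_k=\|\Omega^{(k)}-\Omega^{(k-1)}\|$ and $s_0=0$. For ISTA, (12) gives $\sum_ks_k^2\le2\tau\Delta_0=O(\varepsilon/p)$. The distance travelled in $k$ steps is thus $O(\sqrt{k\varepsilon/p})$.

For FISTA, the momentum coefficient lies in $[0,1]$. Taking $\Omega=\Omega^{(k-1)}$ in (12) shows that $Q(\Omega^{(k)})+s_k^2/(2\tau)$ is nonincreasing. Hence $s_k^2\le2\tau\Delta_0$, and the distance travelled is $O(k\sqrt{\varepsilon/p})$. Comparing these distances with (13) proves both bounds. $\square$

These instances can be realized with $n=6$. A pass then costs $O(p^2)$, which is the size of one gradient. CONCORD-ALC solves them in $\tilde O((p/\varepsilon)^{1/3}+\varepsilon^{-1/2})$ passes. Up to logarithms, it saves a factor of at least $p^{7/6}$ over constant-step CONCORD-FISTA, and a factor of $p^{3/2}$ when $\varepsilon\le p^{-2}$.

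The proof also applies when the logarithmic term is moved into the proximal step. It does not cover line searches that accept steps longer than $1/\|S\|_2$.

## 5 Conclusion

CONCORD can be solved at a rate that depends only on the dimensions and the standardized penalty. The polynomial dependence on the dimensions is confined to a term that decays as $1/k^3$, whereas constant-step CONCORD-FISTA carries a worst-case factor $p^3$ in its $1/k^2$ rate. Our guarantee is randomized and assumes real arithmetic. We have not optimized its constants or tested the method numerically. We do not know whether (1) is optimal, or whether a deterministic method can attain it.
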